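\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\EXP{\mathbb E}
\newcommand\PR{\mathbb P}
\newcommand\IND{\mathds 1}
\newcommand\R{\mathsf R}
\newcommand\T{\mathsf T}
\newcommand\D{\mathsf D}
\newcommand\HH{\mathsf H}
\newcommand\SMC{\Sigma_{\mathrm{mc}}}
\newcommand\STD{\Sigma_{\mathrm{td}}}
\newcommand\ptd{\psi^{\mathrm{td}}}
\newcommand\tb{\mathbf t}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lim}{Lim}

\begin{document}
\title{Renewal Monte Carlo is optimal with sublinear memory:\\
The threshold between Monte Carlo and temporal difference learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
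In this paper, we determine how much memory an online learner needs in order to
improve on Monte Carlo estimation. We consider a large Markov decision process
with a recurrent start state and a small set of features that describe its
dynamics up to an arbitrarily small error. For every nominal model of the
features, we find the exact local minimax constant for estimating the
performance of a policy, for estimating its gradient, and for learning a locally
optimal policy. There are two regimes. If the number of bits of memory is
sublinear in the number of states, the constant is the variance of Renewal Monte
Carlo (RMC) with a baseline. RMC attains it with logarithmic memory, and no
algorithm does better. If the learner has any fixed positive number of bits per
state, the constant is the Cram\'er--Rao bound of the Markov model, which can be
smaller by a factor equal to the mean length of a regenerative cycle. The lower
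bound rests on two ideas. First, any finite dependence on the history can be
written into an arbitrarily small Markov perturbation. Second, a long random key
hides this perturbation from every learner with sublinear memory, however many
samples it sees. The results hold for discounted and average rewards.
\end{abstract}

\section{Introduction}

Policy gradient methods~\cite{Williams,Konda,SuttonBarto} improve a parameterized
policy using estimates of the gradient of its performance. These estimates are
formed in one of two ways. Monte Carlo methods use the rewards that were actually
received. Temporal difference methods bootstrap, that is, they replace later
rewards by the prediction of a critic. Bootstrapping pools the trajectories that
pass through a common state and thereby lowers the variance. However, an exact
critic needs a table as large as the state space, and a compressed critic
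introduces bias.

Subramanian and Mahajan~\cite{RMC} proposed Renewal Monte Carlo (RMC), which cuts
a single trajectory at its returns to the start state and averages over the
resulting cycles (see also~\cite{Glynn,Marbach}). Apart from the policy, RMC
stores only a few running sums. In their experiments an actor-critic method
learned faster than RMC, and they attributed this to the critic's table of
values. This raises a basic question. Is such a table necessary, or can some other
use of a small memory, such as sketching, caching, or adaptively chosen renewal
states, recover part of the advantage?

In this paper, we answer this question with exact constants. We take an arbitrary
finite model, split each state other than the start state into $N$ copies, and
allow every transition probability to change by a relative amount $\delta$. The
original states then serve as nearly perfect features. This setting favors small
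critics, since every feature cell is almost a renewal state, in the spirit of the
approximate RMC of~\cite{RMC}. Nevertheless, we show that no learner with $o(N)$
bits improves on RMC with a baseline, even by a constant factor. For such a
learner, the best use of a critic is as a control variate. On the other hand,
$\kappa N$ bits suffice, for any $\kappa>0$, to obtain the entire benefit of
bootstrapping as $\delta\to0$.

The statistical advantage of temporal difference methods has been quantified
without memory constraints in~\cite{Grunewalder,Cheikhi}. The closest work is that
of Kallus and Uehara~\cite{KU1,KU2}, who derive one efficiency bound for Markov
models and a larger one for non-Markov models (see also~\cite{Ni}). Our two
constants are the regenerative forms of their bounds, and the baseline that we use
is the doubly robust one of~\cite{JiangLi,HuangJiang,Cheng}. What is new is that
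the non-Markov bound governs models that \emph{are} Markov, and are known to be so,
precisely when the memory is sublinear. Recent lower bounds for policy gradient
methods~\cite{Cesani,Paczolay} concern worst-case rates and do not involve memory.
Memory lower bounds are known for parity learning, regression, and mean
estimation~\cite{Raz,Steinhardt,Wu}; see~\cite{Berg} for a survey. In those three
problems the object to be learned is itself large, whereas here it has fixed
dimension. We credit the technical tools that we borrow where they are used.

\section{Model and Memory Threshold}\label{sec:model}

Consider a finite set $\mathcal X$ of at least two \emph{features}, one of which
is the start state $s_0$, and a finite action set $\mathcal A$. We are given a
\emph{nominal} kernel $\bar P(x'|x,a)$, a reward $r(x,a,x')$, and policies
$\pi_\theta(a|x)>0$ that are smooth in $\theta$ near a point
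$\theta_0\in\mathbb R^d$. We assume that the nominal chain is irreducible under
$\pi_{\theta_0}$.

The actual system has state space
$\mathcal S=\{s_0\}\cup\big((\mathcal X\setminus\{s_0\})\times\{1,\dots,N\}\big)$,
where for convenience $N$ is a power of two. The second coordinate of a state is
called its \emph{label}. Let $\phi(s)$ denote the feature of $s$ and let
$N_x\in\{1,N\}$ denote the number of states with feature $x$. Rewards and policies
depend on states through their features. The kernel $P$ is unknown and belongs to
the set $\mathcal P(N,\delta)$ of kernels that satisfy
\begin{equation}\label{eq:class}
  \big|N_{x'}P(s'|s,a)-\bar P(x'|x,a)\big|\le\delta\,\bar P(x'|x,a),
  \qquad x=\phi(s),\ x'=\phi(s').
\end{equation}

Let $S_t$, $A_t$, $R_t$, and $X_t=\phi(S_t)$ denote the state, action, reward, and
feature at time $t$. A \emph{regenerative cycle} starts at $S_0=s_0$ and ends at
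$\tau=\min\{t\ge1:S_t=s_0\}$. Its \emph{feature path} is
$O=(X_0,A_0,X_1,\dots,X_\tau)$. Sums over $t$ run over $0\le t<\tau$. For
$\gamma\in(0,1]$, define
\[
  \R_\theta=\EXP_\theta\sum_t\gamma^tR_t,\qquad
  \T_\theta=\EXP_\theta\sum_t\gamma^t,\qquad
  J_\theta=\R_\theta/\T_\theta .
\]
By the renewal relationship~\cite{RMC}, $J_\theta$ is $(1-\gamma)$ times the
discounted return from $s_0$ if $\gamma<1$, and is the average reward if
$\gamma=1$. For a function $F$ of $\theta$, write
$\D F=(F_{\theta_0},\nabla F_{\theta_0})\in\mathbb R^{1+d}$. We are interested in
estimating $G=\D J$, the performance together with its gradient.

We write $\EXP$ for $\EXP_{\theta_0}$ and
$\Theta_\delta=\{\theta:|\theta-\theta_0|\le\sqrt\delta\}$. A bar marks a quantity
computed in the nominal model, and functions of features are regarded as functions
of states. Constants $c,C>0$ may change from line to line and do not depend on $N$,
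$P$, or (unless stated) $\delta$. We take $\delta\le1/2$ to be sufficiently small.

\begin{lemma}\label{lem:close}
Let $P\in\mathcal P(N,\delta)$ and $\theta\in\Theta_\delta$. Then
$\EXP_\theta e^{c\tau}\le C$. If $F$ and $F_t$ are functions of the feature path
that are bounded by $\tau^k$, and $x=\phi(s)$, then
$|\EXP_\theta F-\bar\EXP_\theta F|\le C_k\delta$ and
\[
  \Big|N_x\EXP_\theta\sum_tF_t\IND\{S_t=s,A_t=a\}
  -\bar\EXP_\theta\sum_tF_t\IND\{X_t=x,A_t=a\}\Big|\le C_k\delta .
\]
\end{lemma}
\begin{proof}
Let $P^0$ be the only member of $\mathcal P(N,0)$. Under $P^0$ the features follow
the nominal model and the labels are independent and uniform. So $\tau$ has a
geometric tail and both differences vanish. The likelihood ratio of $P$ to $P^0$ on
a path of length $l$ differs from one by at most
$(1+\delta)^l-1\le\delta le^{\delta l}$. This bound does not involve the labels,
and integrating it under $P^0$ gives all three claims.
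\end{proof}

The exponential moment justifies all differentiations under expectations below.

\subsection{Monte Carlo and temporal difference variances}

Define the relative values and the temporal difference error by
\begin{gather}
  q_\theta(s,a)=\EXP_\theta\Big[\sum_t\gamma^t(R_t-J_\theta)\Bigm|S_0=s,A_0=a\Big],
  \notag\\
  h_\theta(s)=\sum_a\pi_\theta(a|s)q_\theta(s,a),\qquad
  \Delta_{t,\theta}=R_t-J_\theta+\gamma h_\theta(S_{t+1})-q_\theta(S_t,A_t).
  \label{eq:Delta}
\end{gather}
Then $h_\theta(s_0)=\R_\theta-J_\theta\T_\theta=0$, and $\Delta_{t,\theta}$ has
mean zero given the history up to $(S_t,A_t)$. Let
$\mu(s,a)=\EXP\sum_t\IND\{S_t=s,A_t=a\}$, and define the path weight and its
average at a state-action pair by
\begin{equation}\label{eq:w}
  \omega_{t,\theta}=\frac{\gamma^t}{\T_\theta}
  \prod_{\sigma=0}^t\frac{\pi_\theta(A_\sigma|S_\sigma)}{\pi_{\theta_0}(A_\sigma|S_\sigma)},
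  \qquad
  w_\theta(s,a)=\frac1{\mu(s,a)}\EXP\sum_t\omega_{t,\theta}\IND\{S_t=s,A_t=a\}.
\end{equation}
We drop the subscript $\theta$ when there is no ambiguity.

\begin{proposition}[Renewal relationship with a baseline]\label{prop:renewal}
Let $\tilde h$ and $\tilde\Delta_t$ be formed as in~\eqref{eq:Delta} from arbitrary
$\tilde J_\theta$ and $\tilde q_\theta$, and suppose $\tilde h_\theta(s_0)=0$. Then
\[
  \EXP\sum_t\omega_t\tilde\Delta_t=\EXP\sum_tw(S_t,A_t)\tilde\Delta_t=J-\tilde J .
\]
\end{proposition}
\begin{proof}
The mean of $\tilde\Delta_t$ given the history up to $(S_t,A_t)$ depends only on
$(S_t,A_t)$, which gives the first equality. By a change of measure, the left side
equals $\EXP_\theta[\sum_t\gamma^t\tilde\Delta_t]/\T_\theta$. Under $\EXP_\theta$
we may replace $\tilde q(S_t,A_t)$ by $\tilde h(S_t)$. The terms in $\tilde h$ then
telescope to zero, which leaves $(\R-\tilde J\T)/\T$.
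\end{proof}

Now define two functions of the feature path and their nominal covariances:
\begin{align*}
  \psi&=\sum_t\psi_t, & \psi_t&=\D[\bar\omega_t\bar\Delta_t], &
  \SMC&=\bar\EXP[\psi\psi^\top],\\
  \ptd&=\sum_tf(X_t,A_t,X_{t+1}), &
  f(X_t,A_t,X_{t+1})&=\D[\bar w(X_t,A_t)\bar\Delta_t], &
  \STD&=\bar\EXP[\ptd(\ptd)^\top].
\end{align*}
In the nominal model both are sums of martingale differences. Moreover, $\psi_t$ is
linear in $\D\bar\omega_t$, with coefficients that depend only on the current
transition. Hence~\eqref{eq:w} gives
\begin{equation}\label{eq:orth}
  \bar\EXP[\psi(\ptd)^\top]=\STD .
\end{equation}
So $\SMC-\STD$ is the covariance of $\psi-\ptd$. It is the variance that is saved
by pooling the paths that lead to the same state.

\subsection{Learners with bounded memory}

An \emph{$m$-bit learner} observes $n$ consecutive cycles. Before cycle $i$, it
chooses a policy parameter $\theta_i\in\Theta_\delta$ as a function of its memory
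$M_{i-1}\in\{0,1\}^m$. It then sees the entire cycle, including the labels, and
forms $M_i$ as a function of $M_{i-1}$ and the cycle. Its output is a function of
$M_n$. These functions are arbitrary. They may depend on $i$, on a random seed, and
on everything in the model other than $P$. For a positive semidefinite matrix $Q$,
let $\|v\|_Q^2=v^\top Qv$ and define
\[
  \mathcal R(N,\delta,m,n)=\inf_{m\text{-bit learners}}\
  \sup_{P\in\mathcal P(N,\delta)}\ n\,\EXP\|\widehat G-G\|_Q^2 ,
\]
where the expectation is over the learner's entire run. We write
$\Lim a(N,\delta)=a$ if both $\liminf_Na(N,\delta)$ and $\limsup_Na(N,\delta)$ tend
to $a$ as $\delta\downarrow0$. As usual in local minimax theory, the neighborhood
shrinks last.

\begin{theorem}\label{thm:main}
Let $m$ and $n$ depend on $N$, with $m/\log n\to\infty$. For every nominal model,
every $\gamma\in(0,1]$, and every $Q$:
\begin{enumerate}
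  \item[(a)] If $m/N\to0$ and $n\ge N$, then $\Lim\mathcal R=\tr(Q\SMC)$.
  \item[(b)] If $\liminf m/N>0$ and $n\ge N^{20}$, then $\Lim\mathcal R=\tr(Q\STD)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Propositions~\ref{prop:mc} and~\ref{prop:td}. The lower bounds
are Proposition~\ref{prop:lower}.
\end{proof}

\begin{remark}
Part (a) is not caused by a shortage of data. It applies, for example, when
$m=N/\log N$ and $n=e^{\sqrt N}$, so that every possible transition is seen a very
large number of times.
\end{remark}

\section{Estimators that Attain the Two Variances}\label{sec:upper}

Both estimators run the policy $\pi_{\theta_0}$. A running sum is stored in
$O(\log n)$ bits by clipping each summand to $[-n,n]$ and rounding it to a multiple
of $n^{-2}$. By Lemma~\ref{lem:close}, this changes the estimates by $o(n^{-1/2})$
in $L^2$, and we ignore this change.

\subsection{RMC with a baseline}

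Let $\widehat\alpha_\theta$ and $\widehat b_\theta$ be the averages of
$\sum_t\bar\omega_t\bar\Delta_t$ and $\sum_t\bar\omega_t$ over the $n$ cycles.
Store only $\D\widehat\alpha$ and $\D\widehat b$, and output
\begin{equation}\label{eq:rmc}
  \widehat G=\D\big[\bar J+\widehat\alpha/\widehat b\,\big].
\end{equation}
Up to the offset $\bar J$, this is the likelihood ratio form of RMC with the reward
$R_t$ replaced by $\bar\Delta_t$.

\begin{proposition}\label{prop:mc}
The estimator~\eqref{eq:rmc} uses $O(\log n)$ bits and satisfies
$n\EXP\|\widehat G-G\|_Q^2\le\tr(Q\SMC)+C\delta+Cn^{-1/2}$ for all
$P\in\mathcal P(N,\delta)$ and $n\ge1$.
\end{proposition}
\begin{proof}
Since $\bar\omega_t=\omega_t\T/\bar\T$, Proposition~\ref{prop:renewal} shows that
$\widehat\alpha$ and $\widehat b$ have means $\alpha=(J-\bar J)\T/\bar\T$ and
$b=\T/\bar\T$. Therefore $G=\D[\bar J+\alpha/b]$ and
\begin{equation}\label{eq:meanpsi}
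  \EXP\psi=\D\big[(J-\bar J)\T/\bar\T\big].
\end{equation}
By Lemma~\ref{lem:close}, $\D\alpha=O(\delta)$ and $\D b=(1,0)+O(\delta)$. The map
$(\D\alpha,\D b)\mapsto\D[\alpha/b]$ has polynomially bounded second derivatives on
the half-space $b_{\theta_0}\ge1/\bar\T_{\theta_0}$, which contains the estimates
and their means. The centered averages have $L^p$ norm $O(n^{-1/2})$ for each $p$.
Taylor's formula gives
\[
  \widehat G-G=(I+O(\delta))\,\D[\widehat\alpha-\alpha]
  +O(\delta)\,\D[\widehat b-b]+O_{L^2}(1/n).
\]
Finally, $\D\widehat\alpha$ is an average of $n$ independent copies of $\psi$, whose
covariance is $\SMC+O(\delta)$ by Lemma~\ref{lem:close}.
\end{proof}

\subsection{Bootstrapping with a fraction of a bit per state}

Let $\tb$ denote the \emph{table} that lists the coordinates of $\D J$, $\D q(s,a)$,
and $\D w(s,a)$ for all $(s,a)$. It has $E\le CN$ entries, and storing it accurately
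takes order $N\log n$ bits. We avoid storing it by recomputing entries when they
are needed, in such a way that the same value is obtained each time. The device for
doing so is the shifted rounding of Saks and Zhou~\cite{SaksZhou}.

By the Markov property,
\begin{equation}\label{eq:q}
  q_\theta(s,a)=\frac1{\mu(s,a)}\EXP\sum_t\IND\{S_t=s,A_t=a\}
  \sum_{u=t}^{\tau-1}\frac{\omega_{u,\theta}}{\omega_{t,\theta}}(R_u-J_\theta).
\end{equation}
By~\eqref{eq:w} and~\eqref{eq:q}, every entry is a rational function of a bounded
number of cycle means, with denominators $\T_{\theta_0}\ge1$ and $\mu(s,a)$.
Lemma~\ref{lem:close} gives $\mu(s,a)\ge c/N$ and
$\|\tb-\bar\tb\|_\infty\le C\delta$. A \emph{look-up} of an entry evaluates this
rational function at the empirical means of $\lfloor n^{0.88}\rfloor$ fresh cycles.

Given any table $\mathbf u$, read its entries as affine functions
$\tilde J,\tilde q,\tilde w$ of $\theta$. Subtract
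$\sum_a\pi_\theta(a|s_0)\tilde q_\theta(s_0,a)$ from $\tilde q_\theta(s_0,\cdot)$, so
that $\tilde h(s_0)=0$, and set
$f_t(\mathbf u)=\D[\tilde w(S_t,A_t)\tilde\Delta_t]$. This quantity is locally
Lipschitz in $\mathbf u$ and involves only $\D\tilde J$ and the entries at $S_t$ and
$S_{t+1}$. Also, $\sum_tf_t(\bar\tb)=\ptd$.

Let $\zeta=n^{-0.37}$, $\eta=n^{-0.3}$, $l_*=\lceil\log_2(1/\eta)\rceil$, and
$n'=n-\lceil n^{0.99}\rceil$. Given a grid of spacing $\eta$, let $\tb'$ be $\tb$
rounded down to the grid, and define
\begin{equation}\label{eq:levels}
  \tb^0=\bar\tb,\qquad
  \tb^l=\bar\tb+\delta2^{-l}\big\lfloor(\tb'-\bar\tb)/(\delta2^{-l})\big\rfloor,
  \quad1\le l\le l_* .
\end{equation}
For large $n$, an entry of $\tb^l$ takes at most $l+C$ bits and determines the
corresponding entry of $\tb^{l-1}$, and $\|\tb^l-\tb^{l-1}\|_\infty\le C\delta2^{-l}$.
Since $m/\log n\to\infty$, we can partition $\mathcal S$ into $k_l\le Cl(1+N/m)$
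\emph{pages} such that the entries of $\tb^l$ on a page fit in $m/4$ bits. The
estimator is shown in Algorithm~\ref{alg:td}. It holds two pages and $O(\log n)$
other bits.

\begin{algorithm}[t]
\DontPrintSemicolon
\For{$j=0,\dots,E$}{
  Look up the entries one at a time. Accept the grid $10j\zeta+\eta\mathbb Z$ if
  every result is more than $2\zeta$ away from it.\;}
Keep the first accepted grid (or any grid if there is none), and set $Z=0$.\;
\For{$l=1,\dots,l_*$ and each ordered pair $(\mathcal B,\mathcal B')$ of level $l$ pages}{
  Load the entries of $\tb^l$ for $J$ and for $\mathcal B\cup\mathcal B'$, using
  rounded look-ups in place of $\tb'$ in~\eqref{eq:levels}.\;
  Run a \emph{window} of $\lfloor n'2^{-l}/k_l^2\rfloor$ cycles, and add to $Z$ the
  window average of
  $\sum_t\big(f_t(\tb^l)-f_t(\tb^{l-1})\big)\IND\{S_t\in\mathcal B,S_{t+1}\in\mathcal B'\}$.\;}
Output $\widehat G=(\text{the $\D J$ part of }\tb^{l_*})
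  +(\text{the average of $\ptd$ over the cycles of all windows})+Z$.\;
\caption{Temporal difference estimator with a recomputed critic.}
\label{alg:td}
\end{algorithm}

\begin{proposition}\label{prop:td}
Under the conditions of Theorem~\ref{thm:main}(b), Algorithm~\ref{alg:td} satisfies,
uniformly over $\mathcal P(N,\delta)$,
\[
  \big(n\EXP\|\widehat G-G\|_Q^2\big)^{1/2}
  \le\big(\tr(Q\STD)+C\delta\big)^{1/2}+C\delta(1+N/m)+o(1).
\]
\end{proposition}
\begin{proof}
We have $N\le n^{0.05}$. There are $O(N^2+N\log^2n)$ look-ups, which use
$O(n^{0.98})$ cycles. So the algorithm uses at most $n$ cycles, of which $n-o(n)$
are in windows.

All moments of the cycle statistics are bounded. By the Marcinkiewicz--Zygmund and
Markov inequalities, with probability at least $1-n^{-9}$ every empirical mean in
every look-up has error at most $n^{-0.43}$. Every look-up then has error at most
$CNn^{-0.43}\le\zeta$. On this event, an entry can cause a grid to be rejected only
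if its true value is within $3\zeta$ of that grid. The $E+1$ grids are at least
$10\zeta$ apart, so one of them is accepted. All true entries are more than $\zeta$
away from an accepted grid, so every later look-up rounds to the corresponding entry
of $\tb'$. The output is always $O(n^3)$, so the exceptional event is negligible.
Therefore, we may fix the grid and analyze the output formed with the exact
tables~\eqref{eq:levels}.

Let $\tilde J,\tilde w,\tilde\Delta_t$ correspond to $\tb^{l_*}$. The window means
add over pages and telescope over levels, so
$\EXP\widehat G=\D\tilde J+\EXP\sum_tf_t(\tb^{l_*})$. By
Proposition~\ref{prop:renewal} and the fact that $\Delta_t$ has conditional mean zero,
\[
  \EXP\widehat G-G
  =\EXP\sum_t\D\big[(\tilde w-w)(S_t,A_t)\,(\tilde\Delta_t-\Delta_t)\big]
  =O(\eta^2)=o(n^{-1/2}).
\]
The average of $\ptd$ has covariance $(\STD+O(\delta)+o(1))/n$. At level $l$, the
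squared norms of the $k_l^2$ page statistics of a cycle add up to at most
$C\delta^24^{-l}\tau^2$. The windows are independent, so
\[
  \EXP|Z-\EXP Z|^2\le\sum_{l}C\delta^24^{-l}\,\frac{2^lk_l^2}{n}
  \le\frac{C\delta^2(1+N/m)^2}{n}.
\]
The result follows from Minkowski's inequality.
\end{proof}

\begin{remark}
The estimators use the nominal model only through a table on the features. Any such
table within $O(\delta)$ of the nominal one gives the same bounds. By
Lemma~\ref{lem:close}, one can be fitted in a pilot run by using~\eqref{eq:w}
and~\eqref{eq:q} with features in place of states.
\end{remark}

\section{Lower Bound for Learners with Sublinear Memory}\label{sec:lower}

If the system were allowed to be non-Markov, the least favorable perturbation would
have score $\psi$, which depends on the whole past of the cycle. In this section we
imitate that perturbation within $\mathcal P(N,\delta)$. We then show that a learner
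with sublinear memory gains no further information from the labels.

\subsection{Writing the history into the state}

Fix $K\ge2$ and let $\psi^K=\sum_{t<\min(K,\tau)}\psi_t$. A \emph{prefix} is a
sequence $p=(x_0,a_0,\dots,x_t)$ with $x_0=s_0$, $x_1,\dots,x_t\ne s_0$, and length
$|p|=t<K$. We write $\psi_t=\psi(p,a,x')$, where $p$ is the feature path up to $X_t$
and $(a,x')=(A_t,X_{t+1})$. If $p$ ends at $x$, then
\begin{equation}\label{eq:centered}
  \sum_{x'}\bar P(x'|x,a)\psi(p,a,x')=0 .
\end{equation}

Attach to every feature other than $s_0$ a latent variable $y=(y_p)_{|p|\ge1}$, with
$y_p\in\{\pm1\}^{1+d}$. Its range $\mathcal Y$ is a group under coordinatewise
multiplication. Fix a small $\varepsilon>0$. For a parameter $\beta\in\mathbb R^{1+d}$
with $|\beta|\le\varepsilon^K$, set $y_{(s_0)}=\beta/\varepsilon^K$ and
\begin{equation}\label{eq:k}
  k(x,y,a,x',y')=1+\sum_{p\text{ ends at }x}
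  y_p^\top\big[\varepsilon^{K-|p|}\psi(p,a,x')+\varepsilon\,y'_{(p,a,x')}\big],
\end{equation}
where the last term is omitted if $(p,a,x')$ is not a prefix. The only prefix that
ends at $s_0$ is $(s_0)$. So $k$ does not involve $y$ if $x=s_0$, does not involve
$y'$ if $x'=s_0$, and involves $\beta$ only if $x=s_0$. Choose $\varepsilon$ so that
$|k-1|\le\delta$.

Let $(x,y)$ move to $(x',y')$ with probability $\bar P(x'|x,a)k/|\mathcal Y|$, and to
$s_0$ with probability $\bar P(s_0|x,a)k$. Averaging over $y'$ and
using~\eqref{eq:centered} shows that this is a transition kernel. The construction
resembles Turakainen's simulation of weighted automata by stochastic
ones~\cite{Turakainen}.

\begin{proposition}\label{prop:embed}
Under any $\pi_\theta$, the law of the feature path in this model has density
$1+\beta^\top\psi^K$ with respect to its nominal law. Given the feature path $O$, the
latent path $Y=(Y_1,\dots,Y_{\tau-1})$ has a density $\varrho_\beta(O,Y)$ with respect
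to the uniform law. This density does not depend on $\theta$ and lies in
$[3^{-\tau},3^\tau]$.
\end{proposition}
\begin{proof}
Let $k_t$ be the factor~\eqref{eq:k} of the transition at time $t$. The pair $(O,Y)$
has density $\prod_tk_t$ with respect to the nominal law with a uniform latent path.
Since $k_t\in[1/2,3/2]$, the claims about $\varrho_\beta$ follow.

To obtain the density of $O$, expand the product and average over $Y$. A monomial
survives only if, for each $1\le t<\tau$, the terms chosen from $k_{t-1}$ and $k_t$
contain the same coordinate of $Y_t$ or both contain none. For $t\ge1$, every term of
$k_t$ other than $1$ contains a coordinate of $Y_t$. So a surviving monomial other
than $1$ starts at time $0$, follows the prefixes of $O$ through the terms
$\varepsilon y'$, selects the term $\varepsilon^{K-t}\psi_t$ at some time
$t<\min(K,\tau)$, and selects $1$ afterwards. For each $t$, these monomials add up to
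$\varepsilon^{-K}\varepsilon^t\varepsilon^{K-t}\beta^\top\psi_t=\beta^\top\psi_t$.
\end{proof}

Next we mask the latent variable with a key that is too long to store, an idea
familiar from bounded storage cryptography~\cite{Maurer}. For $N\ge|\mathcal Y|$, write
each label as a pair $(j,\xi)$, where $j\le N/|\mathcal Y|$ is an \emph{address} and
$\xi\in\mathcal Y$. Draw independent uniform \emph{keys} $z_j\in\mathcal Y$ once, and
let the label $(j,\xi)$ stand for the latent value $\xi z_j$. That is, for
$s=(x,j,\xi)$ and $s'=(x',j',\xi')$, set
\[
  P_{\beta,z}(s'|s,a)=\bar P(x'|x,a)\,k(x,\xi z_j,a,x',\xi'z_{j'})/N_{x'} ,
\]
with the same formula, without a label, at $s_0$. Then
$P_{\beta,z}\in\mathcal P(N,\delta)$. The features and latent values evolve as in
Proposition~\ref{prop:embed}, and the addresses are independent and uniform. In
particular, $J_\theta$ depends on $\beta$ but not on $z$.

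\subsection{Information retained by the learner}

Fix a direction $e\in\mathbb R^{1+d}$, and let $\partial_e$ denote the derivative in
$\beta$ along $e$. The score of the feature path is
$\ell=\partial_e\log(1+\beta^\top\psi^K)$. Let $\mathcal I_e(\beta)$ denote the Fisher
information along $e$ in the pair $(z,M_n)$. Thus we allow the keys to be revealed
after the last cycle.

\begin{proposition}\label{prop:blind}
Fix $\delta$, $K$, $\varepsilon$, and $e$. If $m/N\to0$ and $n\ge N$, then uniformly
over $\beta$ and over deterministic $m$-bit learners,
\[
  \mathcal I_e(\beta)/n\le\sup_{\theta\in\Theta_\delta}\EXP_{\beta,\theta}[\ell^2]+o(1).
\]
\end{proposition}
\begin{proof}
In this proof, constants may depend on $\delta,K,\varepsilon,e$, the index $i$ refers
to cycles, and $\|\cdot\|_2$ is the $L^2$ norm over the keys and the learner's run.
The score of cycle $i$ is $\ell(O_i)+g_i$, where
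$g_i=\partial_e\log\varrho_\beta(O_i,Y_i)$. This score equals $\partial_e\log k_0$ and
so is bounded. Its conditional mean given $O_i$ is $\ell(O_i)$, so both terms are
bounded. Each term forms a martingale difference sequence. Therefore,
\begin{equation}\label{eq:split}
  \sqrt{\mathcal I_e(\beta)}
  =\Big\|\EXP\Big[\sum_i(\ell(O_i)+g_i)\Bigm|z,M_n\Big]\Big\|_2
  \le\sqrt{n\sup_\theta\EXP_{\beta,\theta}[\ell^2]}
  +\Big\|\EXP\Big[\sum_ig_i\Bigm|z,M_n\Big]\Big\|_2 .
\end{equation}
We show in four steps that the last term is $o(\sqrt n)$.

\emph{Step 1: Reduction to uniform latent paths.}
Fix an integer $L$ and generate cycle $i$ as follows. List the feature paths in order
of length, and obtain $O_i$ from $\theta_i$ and a uniform variable $U_i$ by the inverse
transform. By Lemma~\ref{lem:close}, whatever $\theta_i$ is, the length of $O_i$ is at
most $T_i=\lceil c^{-1}\log(C/(1-U_i))\rceil$. The $T_i$ are i.i.d.\ with finite mean.
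Draw $T_i$ uniform addresses. If $T_i\le L$, let $B_i$ be a Bernoulli variable with
mean $3^{-L}$, and otherwise let $B_i=0$. If $B_i=1$, draw $Y_i$ uniformly from
$\mathcal Y^{T_i}$. Surplus addresses and latent values are not used. If $B_i=0$, use
another uniform variable $U'_i$ to draw $Y_i$ from the law that makes its overall
conditional density equal to $\varrho_\beta(O_i,\cdot)$. This is possible because
$\varrho_\beta\ge3^{-L}$ when $T_i\le L$.

Define $\tilde g_i=3^LB_i\varrho_\beta(O_i,Y_i)g_i$. Given $z$, all the $U_i$, and all
the observed cycles, Bayes' rule shows that $B_i=1$ with probability
$3^{-L}\IND\{T_i\le L\}/\varrho_\beta(O_i,Y_i)$. Hence
\[
  \EXP[\tilde g_i\mid z,M_n]=\EXP[g_i\IND\{T_i\le L\}\mid z,M_n].
\]
The terms $g_i\IND\{T_i>L\}$ are martingale differences, so their sum has squared norm
at most $Cn\PR(T_1>L)$. Note that $|\tilde g_i|\le C_L$. Moreover, since
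$\tilde g_i=3^LB_i\partial_e\varrho_\beta(O_i,Y_i)$, it has mean zero when $O_i$ is
fixed and $Y_i$ is uniform.

\emph{Step 2: Removal of repeated addresses.}
Divide the cycles into consecutive blocks of $b=\lceil\sqrt{mN}\rceil$ cycles, where
the last block may be shorter. Call cycle $i$ \emph{good} if $B_i=1$ and each of its
$T_i$ addresses is drawn only once in its block. This property is determined by the
$\sigma$-field $\mathcal F_0$ generated by all the $U_i$, $U_i'$, $B_i$, and addresses.
By a union bound, the probability that $B_i=1$ but cycle $i$ is not good is at most
$C_Lb/N$. Given $\mathcal F_0$ and $z$, the $\tilde g_i$ are bounded martingale
differences. So their sum over the cycles that are not good has squared norm at most
$C_Lnb/N$.

\emph{Step 3: Reduction to one block.}
Let $\mathcal F$ be generated by $\mathcal F_0$, the keys, and the paths $Y_i$ of the
cycles that have $B_i=1$ but are not good. For a good cycle, let
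$Z_i\in\mathcal Y^{T_i}$ be the keys at its addresses and let $\xi_i=Y_iZ_i$. Given
$\mathcal F$, the $\xi_i$ are independent and uniform, and they are the only remaining
randomness.

For a block, let $M^-$ and $M^+$ be the memory before and after it, and let $V$ be the
sum of $\tilde g_i$ over its good cycles. Given $\mathcal F$, both $M^+$ and $V$ are
functions of $M^-$ and the $\xi_i$ of the block. Fixing the memory at all block
boundaries therefore constrains each block separately. So the conditional mean of $V$
given $\mathcal F$ and all these memories is
$\bar V=\EXP[V\mid\mathcal F,M^-,M^+]$. The variables $\bar V$ of successive blocks are
martingale differences. By Jensen's inequality,
\begin{equation}\label{eq:blocks}
  \Big\|\EXP\Big[\sum_{i\text{ good}}\tilde g_i\Bigm|z,M_n\Big]\Big\|_2^2
  \le\sum_{\text{blocks}}\EXP[\bar V^2].
\end{equation}

\emph{Step 4: A block contributes at most $C_Lm$.}
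Fix a block and let $Z$ collect the $Z_i$ of its good cycles. Condition on all the
other variables that generate $\mathcal F$. Then $Z$ is uniform. Although $M^-$ may
depend on $Z$, the $\xi_i$ of the block are independent of $(Z,M^-)$. The learner sees
a good cycle only through $O_i$, its addresses, and $\xi_i$, and no other cycle of the
block uses a key in $Z$. Hence everything that the learner sees and does in the block
is a function of $M^-$ and the $\xi_i$ alone.

Expand $\tilde g_i$, as a function of $Y_i$, in the characters $\chi$ of
$\mathcal Y^{T_i}$ (the products of coordinates). The constant term vanishes by
Step~1. Since $Y_i=\xi_iZ_i$,
\[
  V=\sum_{i\text{ good}}\sum_{\chi\ne1}\widehat g(O_i,\chi)\chi(\xi_i)\chi(Z_i)
  =\langle W,\Lambda\rangle,
\]
where $W_{i,\chi}=\widehat g(O_i,\chi)\chi(\xi_i)$ and $\Lambda_{i,\chi}=\chi(Z_i)$.
Fix a value $v$ of $M^-$. Then $O_i$ is determined by the earlier $\xi_j$, so the
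subvectors $W_i$ are bounded martingale differences. The subvectors $\Lambda_i$ are
bounded, centered, and independent. By Hoeffding's lemma, there is a constant
$\sigma^2=C_L$ such that for all vectors $\lambda$,
\begin{equation}\label{eq:subg}
  \EXP[e^{\langle\lambda,W\rangle}\mid M^-=v]\le e^{\sigma^2|\lambda|^2/2},\qquad
  \EXP e^{\langle\lambda,\Lambda\rangle}\le e^{\sigma^2|\lambda|^2/2}.
\end{equation}

Let $\bar W=\EXP[W\mid M^-,M^+]$ and $\Gamma_v=\EXP[\bar W\bar W^\top\mid M^-=v]$.
Given $M^-$, the pair $(W,M^+)$ is independent of $Z$. So
$\bar V=\langle\bar W,\Lambda\rangle$ and
\[
  \EXP[\bar V^2]=\EXP[\Lambda^\top\Gamma_{M^-}\Lambda]
  \le\EXP\max_{v}\Lambda^\top\Gamma_v\Lambda .
\]
By~\eqref{eq:subg}, $\Gamma_v\preceq\sigma^2I$. We bound its trace as
in~\cite{Barnes}. If a value of $M^+$ has conditional probability $u$, then Jensen's
inequality and~\eqref{eq:subg} give
$ue^{\langle\lambda,\bar W\rangle}\le e^{\sigma^2|\lambda|^2/2}$ for all $\lambda$, so
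$|\bar W|^2\le2\sigma^2\log(1/u)$. Since $M^+$ takes at most $2^m$ values,
$\tr\Gamma_v\le2\sigma^2m$.

Now let $\mathsf g$ be a standard Gaussian vector and $a=1/(4\sigma^4)$. As
in~\cite{Hsu}, the second bound in~\eqref{eq:subg} gives
\[
  \EXP e^{a\Lambda^\top\Gamma_v\Lambda}
  =\EXP e^{\sqrt{2a}\langle\Gamma_v^{1/2}\mathsf g,\Lambda\rangle}
  \le\EXP e^{a\sigma^2\mathsf g^\top\Gamma_v\mathsf g}
  \le e^{2a\sigma^2\tr\Gamma_v}\le e^m .
\]
Summing over the at most $2^m$ values of $v$ and using Jensen's inequality, we get
$\EXP[\bar V^2]\le2m/a\le C_Lm$.

Combining the four steps, the square of the last term in~\eqref{eq:split} is at most
\[
  Cn\PR(T_1>L)+C_L\big(nb/N+m\lceil n/b\rceil\big)
  \le n\big[C\,\PR(T_1>L)+C_L\sqrt{m/N}\big].
\]
Letting $N\to\infty$ and then $L\to\infty$ completes the proof.
\end{proof}

\subsection{From information to risk}

We use the van Trees inequality~\cite{GillLevit} in the following form. Suppose the
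likelihood is smooth in $\beta$, and $\beta$ has a smooth compactly supported prior
density $\lambda$ with $\mathcal I_0=\int(\partial_e\lambda)^2/\lambda<\infty$. Then
any estimator of a continuously differentiable scalar $\Psi(\beta)$ satisfies
\begin{equation}\label{eq:vt}
  \EXP(\widehat\Psi-\Psi(\beta))^2\ge
  \frac{(\EXP\,\partial_e\Psi(\beta))^2}{\EXP\,\mathcal I_e(\beta)+\mathcal I_0}.
\end{equation}

\begin{proposition}\label{prop:lower}
If $m/N\to0$ and $n\ge N$, then $\liminf_N\mathcal R\ge\tr(Q\SMC)-C\sqrt\delta$. For
any $m$, if $n\to\infty$, then $\liminf_N\mathcal R\ge\tr(Q\STD)-C\sqrt\delta$.
\end{proposition}
\begin{proof}
We bound the worst-case risk by a Bayes risk, so we may fix the learner's seed.
Consider the kernels $P_{\beta,z}$ with uniform keys and a prior for $\beta$ supported
in a ball of radius $\beta_0\le\varepsilon^K$. At $\beta=0$ we have $J=\bar J$ and
$\T=\bar\T$. Differentiating~\eqref{eq:meanpsi} and using
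Proposition~\ref{prop:embed}, we get
\[
  \frac{\partial G}{\partial\beta}(0)=\bar\EXP[\psi(\psi^K)^\top]
  =\bar\EXP[\psi^K(\psi^K)^\top]=:\Sigma_K .
\]
At $\beta=0$ we also have $\ell=e^\top\psi^K$. Since $|\psi^K|\le C\tau^2$,
\[
  \sup_{\theta\in\Theta_\delta}\bar\EXP_\theta[(e^\top\psi^K)^2]
  \le e^\top\Sigma_Ke+C\sqrt\delta|e|^2,
\]
where $C$ does not depend on $K$ or $\delta$. Apply~\eqref{eq:vt} to $\Psi=e^\top G$
and use Proposition~\ref{prop:blind}. As $N\to\infty$ and then $\beta_0\to0$, the lower
limit of $n\EXP(e^\top(\widehat G-G))^2$ is at least
\[
  \frac{(e^\top\Sigma_Ke)^2}{e^\top\Sigma_Ke+C\sqrt\delta|e|^2}
  \ge e^\top\Sigma_Ke-C\sqrt\delta|e|^2 ,
\]
uniformly over learners. The prior does not depend on $e$. So we may write
$Q=\sum_je_je_j^\top$ and add these bounds. Since $\Sigma_K\to\SMC$ as $K\to\infty$,
the first claim follows.

For the second claim, use the kernels $\bar P(x'|x,a)(1+\beta^\top f(x,a,x'))/N_{x'}$,
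which belong to $\mathcal P(N,\delta)$ for small $\beta$. The score of a cycle at
$\beta=0$ is $\ptd$, so $\partial G/\partial\beta(0)=\STD$ by~\eqref{eq:meanpsi}
and~\eqref{eq:orth}. The information in all $n$ cycles is at most $n$ times the largest
information in one cycle over $\theta\in\Theta_\delta$. The same calculation now applies
with $\STD$ in place of $\Sigma_K$.
\end{proof}

\section{Learning a Locally Optimal Policy}\label{sec:learn}

The same threshold governs policy optimization. Suppose that $\theta_0$ is a
nondegenerate local maximum of the nominal performance, that is,
$\nabla\bar J_{\theta_0}=0$ and $\HH=-\nabla^2\bar J_{\theta_0}\succ0$. The learner now
outputs a parameter $\widehat\theta\in\Theta_\delta$. Define
\[
  \mathcal L(N,\delta,m,n)=\inf_{m\text{-bit learners}}\ \sup_{P\in\mathcal P(N,\delta)}\
  n\,\EXP\Big[\max_{\theta\in\Theta_\delta}J_\theta-J_{\widehat\theta}\Big],
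\]
and let $\SMC^\nabla$ and $\STD^\nabla$ denote the $d\times d$ gradient blocks of the
two covariance matrices.

\begin{theorem}\label{thm:learn}
Under the conditions of Theorem~\ref{thm:main}(a),
$\Lim\mathcal L=\frac12\tr(\HH^{-1}\SMC^\nabla)$. Under the conditions of
Theorem~\ref{thm:main}(b), $\Lim\mathcal L=\frac12\tr(\HH^{-1}\STD^\nabla)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:close}, $\nabla J_{\theta_0}=O(\delta)$ and
$\nabla^2J=-\HH+O(\sqrt\delta)$ on $\Theta_\delta$. So $J$ has a unique maximizer
$\theta^*$ in $\Theta_\delta$, which is interior, and
\[
  J_{\theta^*}-J_{\widehat\theta}
  =\tfrac12\big(1+O(\sqrt\delta)\big)\|\widehat\theta-\theta^*\|_\HH^2 .
\]

In both families used in Proposition~\ref{prop:lower}, $\theta^*$ depends only on
$\beta$. By the implicit function theorem, $\HH\theta^*$ is smooth in $\beta$ and has
the same derivative at $\beta=0$ as $\nabla J_{\theta_0}$. That proof therefore applies
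with $(J_{\theta_0},\HH\theta^*)$ in place of $G$. Taking
$Q=\operatorname{diag}(0,\HH^{-1})$ gives both lower bounds.

For the upper bounds, note that Propositions~\ref{prop:mc} and~\ref{prop:td} hold
uniformly when $\theta_0$ is replaced by any $\vartheta\in\Theta_\delta$, and the
covariances change by $O(\sqrt\delta)$. Moreover,
\[
  |\vartheta+\HH^{-1}\nabla J_\vartheta-\theta^*|\le C\sqrt\delta\,|\vartheta-\theta^*|.
\]
Iterate $\vartheta\leftarrow\vartheta+\HH^{-1}\widehat\nabla J_\vartheta$, projecting
onto $\Theta_\delta$ in the norm $\|\cdot\|_\HH$ and storing $\vartheta$ to precision
$1/n$. First use~\eqref{eq:rmc} on batches of $1,2,4,\dots$ cycles, for as long as the
total is at most $\sqrt\delta\,n$. The $L^2$ errors satisfy
$\epsilon_{j+1}\le\epsilon_j/2+C2^{-j/2}$, so the last of them is at most
$C\delta^{-1/4}n^{-1/2}$. Then take one more step with all remaining cycles,
using~\eqref{eq:rmc} in case (a) and Algorithm~\ref{alg:td} in case (b). (The proof of
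Proposition~\ref{prop:td} is unchanged when $n$ is reduced by a constant factor.) The
earlier error contributes at most $C\delta^{1/4}n^{-1/2}$ in $L^2$. The error of the
last gradient estimate gives the stated constant.
\end{proof}

\section{An Example}\label{sec:example}

The gap between the two constants can be arbitrarily large. Let
$\mathcal X=\{s_0,x_+,x_-\}$ and $T>1$. From any feature and under any action, the
nominal chain moves to $s_0$ with probability $1/T$ and otherwise moves to $x_+$ or
$x_-$ with equal probability. The reward is $\pm1$ on entering $x_\pm$ and $0$ on
entering $s_0$, so its variance is $\sigma^2=1-1/T$. Let $\mathcal A=\{\pm1\}$,
$\pi_\theta(a|x)=(1+a\theta)/2$, $\theta_0=0$, and $\gamma=1$.

Then $\bar\Delta_t=R_t$, and the gradient coordinates of $\psi$ and $\ptd$ are
$T^{-1}\sum_tR_t(A_0+\dots+A_t)$ and $T^{-1}\sum_tR_tA_t$. Hence
\[
  \SMC^\nabla=\frac{\sigma^2}{T^2}\sum_{t\ge0}(t+1)\Big(1-\frac1T\Big)^t=\sigma^2,
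  \qquad \STD^\nabla=\frac{\sigma^2}{T}.
\]
Thus sublinear memory raises the minimax error of the gradient by exactly the mean
cycle length $T$. In contrast, when $\gamma=1$ the weight $\bar\omega_{t,\theta_0}$ is
constant in every model, so the two variances for the performance itself agree.
Estimating the average reward efficiently takes only logarithmic memory, while
estimating its gradient efficiently can take linear memory.

\section{Conclusions}

We have identified the best accuracy available to an on-policy learner with sublinear
memory, near any finite nominal model. It is the accuracy of RMC with a baseline, for
evaluation, for gradient estimation, and for policy optimization. Any positive number
of bits per state changes the answer to the Cram\'er--Rao bound of the Markov model.

The results are asymptotic, with the feature error $\delta$ held fixed while the
number of samples grows. They do not rule out a gain from a small biased critic when
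the sampling error exceeds its bias. The ratio $m/N$ below which the Monte Carlo
constant takes effect depends on $\delta$, and in our construction it decreases
exponentially with the depth $K$. We have not determined the minimax risk when $\delta$
and $m/N$ are both fixed, and we have not optimized the exponent $20$ in
Theorem~\ref{thm:main}(b).

\end{document}
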